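\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{\Delta t}
\newcommand{\tran}{^{\top}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\diag}{diag}
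\DeclareMathOperator{\trace}{Tr}

\title{Doubly infinite residual neural networks:\\ sharp joint limits, before and during training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual networks (ResNets) whose parameters shrink with the depth behave like diffusion processes. \citet{pf21} argued heuristically that such networks reduce to linear regression when first the depth $L$, and then the width $D$, tends to infinity. Their argument takes the inner activation $\psi$ to be the identity, requires $\phi''(0)=0$ for the outer activation $\phi$, and assumes that the neural tangent kernel (NTK) does not move during training. In this paper we prove a limit theorem free of these three restrictions, for fully-connected and convolutional ResNets with smooth activations, and with no relation between $D$ and $L$. Up to a deterministic explosion time, the NTK converges at rate $D^{-1/2}+L^{-1}$ with Gaussian tails, and this rate cannot be improved. If the limiting kernel is nonsingular, the same rate holds for the kernel and for the predictions along the whole gradient flow, and the loss tends to zero even for targets of size a small multiple of $\sqrt D$. If it is singular, convergence holds for training times $o(\min\{D^{1/4},L\})$. Finally, we determine the functions that the fully-connected limit can fit. With $\psi$ the identity they are affine if $\phi''(0)=0$, and linear plus radial otherwise. With $\psi$ not affine they are arbitrary.
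\end{abstract}

\section{Introduction}

At fixed depth, a wide neural network with random parameters is close to a Gaussian process \citep{neal}, and its training is close to kernel regression with the neural tangent kernel (NTK) \citep{jacot,lee}. At fixed width, a deep residual network (ResNet) whose parameters are Brownian increments is close to a diffusion process \citep{pf20}. Since the width $D$ and the depth $L$ are often both large, one would like a description that is valid whatever their ratio, and that survives training.

\citet{pf21} took up this question for residual blocks $x\mapsto x+\phi(\Delta W\psi(x)+\Delta b)$. Letting $L\uparrow\infty$ and then $D\uparrow\infty$, with $\psi$ the identity, they gave a heuristic derivation of a Gaussian limit, which explodes at a deterministic time if $\phi''(0)\ne0$. For $\phi''(0)=0$ they also derived an affine NTK. Assuming that this kernel stays constant, they concluded that the trained network performs linear regression. They conjectured that the same limit arises when $D$ and $L$ grow together, and left open a rigorous treatment, general $\psi$, and the backward analysis of convolutional networks.

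For the forward pass without outer activation, much is now known. \citet{stable} obtained differential equations for the kernels by sending the width to infinity first. \citet{hy} proved that the two limits commute for the covariance of ReLU networks, at rate $D^{-1/2}+L^{-1/2}$; see \citet{hayou} and \citet{cirone} for other scalings and architectures. For the NTK at initialization, \citet{littwin} bounded the variance of the diagonal entries of ReLU ResNets uniformly in the depth. \citet{huang} approximated all entries to accuracy $\epsilon$ for two-layer ReLU blocks, but at the diffusive scaling they need a width of order $\epsilon^{-4}L\log L$. Training has mostly been studied in feature-learning parametrizations, with the width sent to infinity first \citep{bordelon,tp6,yao}. Joint limits over a fixed number of steps were proved by \citet{ccm}, for two-layer blocks at a non-diffusive scaling, and by \citet{zh}, for linear networks at the diffusive scaling. The latter obtain the rate $D^{-1/2}+L^{-1/2}$ under gradient clipping, and report experiments that point to $L^{-1}$.

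\subsection{Our contributions}

We work with the architectures and the parametrization of \citet{pf21}, and we allow both activations to be nonlinear. At initialization, we show that the covariance and the NTK are within $O(D^{-1/2}+L^{-1})$ of the solution of a finite system of ordinary differential equations (ODEs), as long as this solution exists (Theorem~\ref{thm:init}). The bound has Gaussian tails and no logarithmic factor. Both terms of the rate are attained (Proposition~\ref{prop:sharp}), and the restriction to times before the explosion cannot be removed (Proposition~\ref{prop:expl}).

Our main result, Theorem~\ref{thm:train}, carries the bound over to the gradient flow on all the parameters. To our knowledge it is the first joint limit theorem for trained nonlinear ResNets with one-layer blocks at the diffusive scaling. For a nonsingular kernel it is uniform in training time. In the case considered by \citet{pf21} it proves the reduction to linear regression along every joint limit. Proposition~\ref{prop:range} shows that this reduction fails as soon as $\phi''(0)\neq0$ or $\psi$ is not affine.

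The usual proofs that the NTK is constant control the network on a ball around its initialization \citep{lee,chizat}. This is hard to do uniformly in $L$, because a trained layer depends on the later layers and martingale cancellations are lost. We instead estimate the network only at Gaussian parameters, and we show that the law of the trained parameters, suitably stopped, has a controlled density with respect to the Gaussian law. The density formula for flows on Gaussian space goes back to \citet{cruzeiro}, and transporting probabilistic estimates along a flow is a familiar device for dispersive equations \citep{bourgain}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the model and the notation. Section~\ref{sec:init} treats doubly infinite ResNets at initialization, Section~\ref{sec:train} their training, and Section~\ref{sec:range} their expressive power. Section~\ref{sec:disc} discusses limitations. All proofs are in Appendix~\ref{app}.

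\section{Preliminaries on completed ResNets, and notation}\label{sec:prelim}

Let $T>0$ and $\Dt=T/L$. The fully-connected ResNet of \citet{pf21}, completed with input and output layers, maps $z\in\R^Z$ to $\widehat y\in\R$ through layers $x_l\in\R^D$:
\begin{equation}\label{eq:fc}
x_0=\sigma_Z\varepsilon^Zz,\qquad
x_{l+1}=x_l+\phi\Big(\sqrt{\Dt}\Big(\frac{\sigma_w}{\sqrt D}\varepsilon^W_l\psi(x_l)+\sigma_b\varepsilon^b_l\Big)\Big),\qquad
\widehat y=\frac{\sigma_Y}{\sqrt D}\langle v,x_L\rangle .
\end{equation}
Activations act entrywise. We fix inputs $z^{(1)},\dots,z^{(N)}$, which include both training and test points.

To cover convolutions as well, we use a matrix form. Fix $M\geq1$ and matrices $\sZ\in\R^{Z\times M}$, $\sS_1,\dots,\sS_{n_f}\in\R^{M\times M}$ and $\sP\in\R^{N\times M}$. For $X\in\R^{D\times M}$, let $U(X)\in\R^{(n_fD+1)\times M}$ be the vertical stack of the blocks $\sigma_wD^{-1/2}\psi(X)\sS_k$ and of the row $\sigma_b1\tran$, where $1$ is a vector of ones. With $U_l=U(X_l)$, the network is
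\begin{equation}\label{eq:net}
X_0=G_{-1}\sZ,\qquad H_l=\sqrt{\Dt}\,G_lU_l,\qquad X_{l+1}=X_l+\phi(H_l),\qquad \widehat y=D^{-1/2}\,\sP X_L\tran v\in\R^N .
\end{equation}
Model \eqref{eq:fc} is the case $M=N$, $n_f=1$, $\sS_1=\mathrm I$, $\sP=\sigma_Y\mathrm I$, with $\sZ$ having columns $\sigma_Zz^{(i)}$. In a convolutional ResNet, $D$ counts channels and the columns are indexed by an input and a position. Then $\sS_k$ shifts the positions by the $k$-th offset of the filter, with zero, periodic or copy padding, and $\sP$ averages over positions.

\begin{assumption}[fully i.i.d. parameters]\label{ass:par}
At initialization, the entries of $\theta=(G_{-1},G_0,\dots,G_{L-1},v)$ are independent standard Gaussian variables.
\end{assumption}

\begin{assumption}[smooth activations]\label{ass:act}
The functions $\phi$ and $\psi$ are of class $C^5$, their derivatives of orders $1$ to $5$ are bounded, and $\phi(0)=0$.
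\end{assumption}

Both assumptions are in force throughout. The second allows the identity, $\tanh$, swish and GELU in either role. The empirical covariance and the empirical NTK are the $N\times N$ matrices
\[
K=D^{-1}\sP X_L\tran X_L\sP\tran,\qquad \cK_{ij}=\langle\nabla\widehat y_i,\nabla\widehat y_j\rangle ,
\]
where $\nabla$, applied to a quantity of the network, is the derivative with respect to $\theta$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the corresponding operator norm of a linear or bilinear map, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The entrywise product is $\odot$, and $\ind$ is an indicator. The positive constants $c,C$ may change from line to line. They may depend on $\phi,\psi,T,\sigma_w,\sigma_b$, on the matrices $\sZ,\sS_k,\sP$, and on which inputs are used for training. They never depend on $D$, $L$, the targets or the training time.

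\section{Doubly infinite ResNets}\label{sec:init}

\subsection{The limiting diffusion process}

Put $a=\phi'(0)^2$, $b=\phi''(0)/2$ and $\cS(\sQ)=\sigma_w^2\sum_k\sS_k\tran\sQ\sS_k$. For $\chi_t\sim\mathcal N_M(m_t,\Sigma_t)$ let
\[
\Lambda_t=\sigma_b^211\tran+\cS\big(\E[\psi(\chi_t)\psi(\chi_t)\tran]\big),\qquad \Psi_t=\E[\psi'(\chi_t)\psi'(\chi_t)\tran],
\]
and consider the ODEs
\begin{equation}\label{eq:ode}
\dot m_t=b\diag(\Lambda_t),\qquad \dot\Sigma_t=a\Lambda_t,\qquad \dot\Theta_t=a\Lambda_t+a\,\cS(\Psi_t\odot\Theta_t),
\end{equation}
with $m_0=0$ and $\Sigma_0=\Theta_0=\sZ\tran\sZ$. By Gaussian integration by parts, $\Lambda$ and $\Psi$ are locally Lipschitz functions of $(m,\Sigma)$ for $\Sigma\succeq0$. Since $\Lambda\succeq0$, Picard iteration preserves this constraint. Hence \eqref{eq:ode} has a unique maximal solution, on an interval $[0,T_*)$.

The function $q_t=|m_t|^2+\trace\Sigma_t$ is nondecreasing, and it diverges at $T_*$ if $T_*<\infty$. If $\phi''(0)=0$ or $\psi$ is bounded, Gr\"onwall's lemma gives $T_*=\infty$. We realize $(\chi_t)$ as the Gaussian diffusion $d\chi_t=b\diag(\Lambda_t)dt+(a\Lambda_t)^{1/2}dB_t$. For $T<T_*$ the limiting kernels are
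\[
K^\infty=\sP(\Sigma_T+m_Tm_T\tran)\sP\tran,\qquad \cK^\infty=K^\infty+\sP\Theta_T\sP\tran .
\]

\subsection{Convergence at initialization}

\begin{theorem}\label{thm:init}
Let $T<T_*$. There are $c,C$ such that, for $L\ge C$ and $1\le\rho\le c\sqrt D$, with probability at least $1-2e^{-\rho^2}$,
\[
|K-K^\infty|+|\cK-\cK^\infty|\le C\Big(\frac{\rho}{\sqrt D}+\frac1L\Big).
\]
As $\min\{D,L\}\to\infty$, any fixed number of rows of $X_L$ converge in distribution to independent copies of $\chi_T$, and $\widehat y$ converges in distribution to $\mathcal N_N(0,K^\infty)$.
\end{theorem}

Training $v$ alone is a linear problem with kernel $K$, so the theorem also describes weakly trained ResNets. The next two propositions concern its rate and its hypothesis.

\begin{proposition}\label{prop:sharp}
In \eqref{eq:fc}, let $\phi$ and $\psi$ be the identity, $N=1$, $\sigma_b=0$ and $\sigma_w=\sigma_Z=\sigma_Y=|z|=1$. There is $c>0$ such that, for all large $D$ and $L$,
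\[
\Pr\big(|\cK-\cK^\infty|\ge c(D^{-1/2}+L^{-1})\big)\ge c .
\]
\end{proposition}

\begin{proposition}\label{prop:expl}
Let $\phi'(0)\ne0$ and $T\ge T_*$. If $D,L\to\infty$ with $\log L=o(D)$, then $|X_L|^2/D\to\infty$ in probability. In particular, for \eqref{eq:fc} with $\sigma_Y>0$, the traces of $K$ and $\cK$ diverge in probability.
\end{proposition}

\section{Fully trained ResNets}\label{sec:train}

Let $\Pi\in\R^{N_0\times N}$ select the $N_0$ training inputs, and let $y\in\R^{N_0}$ be the targets. All the parameters follow the gradient flow
\[
\frac{d\theta_s}{ds}=-\nabla\cR(\theta_s),\qquad \cR(\theta)=\tfrac12|\Pi\widehat y(\theta)-y|^2,
\]
with $\theta_0$ as in Assumption~\ref{ass:par}. The flow exists for all $s\geq0$, because $\int|\dot\theta_s|^2ds\le\cR(\theta_0)$. Let $\cK_{\rm tr}=\Pi\cK^\infty\Pi\tran$, with smallest eigenvalue $\lambda\ge0$ and pseudo-inverse $\cK_{\rm tr}^+$. We compare the network with the solution of $\dot f_s=-\cK^\infty\Pi\tran(\Pi f_s-y)$, $f_0=\widehat y(\theta_0)$. As $\cK^\infty\succeq0$, the matrix $\cK^\infty\Pi\tran$ vanishes on the null space of $\cK_{\rm tr}$, and so
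\begin{equation}\label{eq:f}
f_s=f_0+\cK^\infty\Pi\tran\cK_{\rm tr}^+\big(\mathrm I-e^{-s\cK_{\rm tr}}\big)(y-\Pi f_0).
\end{equation}

\begin{theorem}\label{thm:train}
Let $T<T_*$. There are $c,C$ with the following property. Let $\rho\ge\max\{1,|y|\}$, and
\begin{itemize}
\item[i)] if $\lambda>0$, put $s_*=\infty$ and $\bar\rho=\rho$;
\item[ii)] if $\lambda=0$, take any $s_*\in[1,\infty)$ and put $\bar\rho=\rho s_*$.
\end{itemize}
If $L\ge C$ and $\bar\rho\le c\sqrt D$, then with probability at least $1-Ce^{-\rho^2}$, simultaneously for all finite $s\in[0,s_*]$,
\[
|\cK(\theta_s)-\cK^\infty|\le C\Big(\frac{\bar\rho}{\sqrt D}+\frac1L\Big),\qquad
|\widehat y(\theta_s)-f_s|\le C\bar\rho\Big(\frac{\bar\rho}{\sqrt D}+\frac1L\Big),\qquad
\cR(\theta_s)\le C\rho^2e^{-\lambda s}.
\]
\end{theorem}

\begin{corollary}\label{cor:law}
Let $T<T_*$ and fix $y$. Let $D,L,s\to\infty$ in any manner if $\lambda>0$, and with $s=o(\min\{D^{1/4},L\})$ if $\lambda=0$. Then $\widehat y(\theta_s)$ converges in distribution to
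\[
\zeta+\cK^\infty\Pi\tran\cK_{\rm tr}^+(y-\Pi\zeta),\qquad \zeta\sim\mathcal N_N(0,K^\infty).
\]
\end{corollary}

\begin{remark}
Up to a change of time, fitting the rescaled output $\widehat y/(\gamma\sqrt D)$ to fixed targets $y$ is the same as fitting $\widehat y$ to $\gamma\sqrt D\,y$. A constant $\gamma$ is the feature-learning scaling of \citet{bordelon}. When $\lambda>0$, Theorem~\ref{thm:train} shows that the NTK is asymptotically constant whenever $\gamma\to0$, however slowly. For a small constant $\gamma$ it still gives exponential decay of the loss, at a width that does not depend on the depth.
\end{remark}

\section{Expressive power of doubly infinite ResNets}\label{sec:range}

The targets that the limit can fit are determined by the range of its kernel, which we now compute.

\begin{proposition}\label{prop:range}
Consider \eqref{eq:fc} with $\sigma_w,\sigma_b,\sigma_Z,\sigma_Y>0$, $\phi'(0)\ne0$, distinct inputs and $T<T_*$. Then $K^\infty$ and $\cK^\infty$ have the same range. It consists of the vectors $(g(z^{(i)}))_{i\le N}$, where:
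\begin{itemize}
\item[i)] $g$ is affine, if $\psi$ is the identity and $\phi''(0)=0$;
\item[ii)] $g(z)=\langle w,z\rangle+g_0(|z|)$ with $w$ and $g_0$ arbitrary, if $\psi$ is the identity and $\phi''(0)\ne0$;
\item[iii)] $g$ is arbitrary, if $\psi$ is not affine. In this case $\lambda>0$.
\end{itemize}
In case ii) the explosion time is
\[
T_*=\int_0^\infty\frac{du}{\sigma_b^2+\sigma_w^2\big(\sigma_Z^2\max_i|z^{(i)}|^2+au+b^2u^2\big)}<\infty .
\]
\end{proposition}

At the training inputs, the limit in Corollary~\ref{cor:law} is therefore the least squares fit of $y$ within the corresponding class. In case i), solving \eqref{eq:ode} with $\alpha=a\sigma_w^2T$ gives
\[
\cK^\infty(z,z')=\sigma_Y^2\Big(\sigma_Z^2(\alpha+2)e^{\alpha}\langle z,z'\rangle+\frac{\sigma_b^2}{\sigma_w^2}(\alpha e^\alpha+e^\alpha-1)\Big),
\]
which is the kernel predicted by \citet{pf21}. Their $\tanh$ network falls under case i), and their swish network under case ii).

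\section{Discussion}\label{sec:disc}

Before the explosion time, one system of ODEs describes wide and deep ResNets at initialization and during training, for any ratio of width to depth. The loss of expressive power found by \citet{pf21} does occur. It is caused by the choice of activations, and it can be avoided with i.i.d. parameters and shallow blocks.

Our results have some limitations. Assumption~\ref{ass:act} is stronger than what the diffusion limit at fixed width requires, and it excludes ReLU, so that the theorem of \citet{hy} is not a special case of ours. The change of measure uses Gaussian parameters and continuous training time. We do not track how the constants depend on the sample size, and we claim optimality only for the rate of the NTK. We do not know the longest admissible training time when $\lambda=0$, nor whether the condition $\log L=o(D)$ in Proposition~\ref{prop:expl} is needed.

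\appendix
\section{Proofs}\label{app}

Except in the proof of Proposition~\ref{prop:expl}, we assume $T<T_*$. Put $t_l=l\Dt$, $R=2\sqrt{q_T+1}$ and
\[
\delta_p=\sqrt{p/D}+1/L,\qquad \tau=L\wedge\min\{l:|X_l|\ge R\sqrt D\},
\]
\[
\Omega=\Big\{\theta:\max_{l\le L}|X_l|<R\sqrt D\Big\},\qquad \Omega_0=\Big\{\theta:\max_{l\le L}|X_l|\le R\sqrt D/2\Big\}.
\]
The set $\Omega$ is open, it does not involve $v$, and $\tau=L$ on $\Omega$. Let $\cF_l$ be generated by $G_{-1},\dots,G_{l-1}$, and let $\E_l=\E[\,\cdot\,|\cF_l]$. The rows of $X_l$ and $H_l$ are $x_{l,d},h_{l,d}\in\R^M$. Given $\cF_l$, the $h_{l,d}$ are i.i.d. $\mathcal N_M(0,\Dt\,\widehat\Lambda_l)$, where
\[
\widehat\Lambda_l=U_l\tran U_l=\sigma_b^211\tran+\cS\big(\mu_l(\psi\psi\tran)\big),\qquad \mu_l(F)=\frac1D\sum_dF(x_{l,d}).
\]
We have $|U_l|\le C$ for $l<\tau$. Since $|\xi\odot\xi'|\le|\xi||\xi'|$, we also have $\|U'(X)\|+\|U''(X)\|\le C/\sqrt D$ for all $X$.

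We use four standard facts. Here $g$ is a standard Gaussian vector and $p\ge1$.
\begin{itemize}
\item[(G1)] If $g$ has dimension at most $2M$ and $|\zeta|\le\alpha|g|+\beta|g|^2$, then $\E e^{u(\zeta-\E\zeta)}\le e^{Cu^2(\alpha^2+\beta^2)}$ for $|u|\beta\le c$. Indeed, $\zeta$ is the sum of a sub-Gaussian and a sub-exponential variable \citep[Sections 2.5--2.7]{versh}. Below, $g$ is always the projection of a row of $G_l$ on an $\cF_l$-measurable subspace.
\item[(G2)] Let $\zeta_{l,d}$ be $\cF_{l+1}$-measurable. Suppose that, given $\cF_l$, they are independent over $d$ and satisfy the hypothesis of (G1) with $\cF_l$-measurable $\alpha_{l,d}$ and a constant $\beta$. If $\sum_d(\alpha_{l,d}^2+\beta^2)\le w\Dt$ for a constant $w$, then
\[
\Big\|\max_{n\le L}\Big|\sum_{l<n}\sum_d(\zeta_{l,d}-\E_l\zeta_{l,d})\Big|\Big\|_p\le C(\sqrt{pw}+p\beta).
\]
This follows from (G1) and the maximal inequality for the exponential supermartingale.
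\item[(G3)] In any dimension, $\|g\tran\sQ g-\trace\sQ\|_p\le C(\sqrt p\,|\sQ|+p\|\sQ\|)$ \citep[Section 6.2]{versh}.
\item[(G4)] In any dimension, $\|F(g)-\E F(g)\|_p\le C\sqrt p\,\|\nabla F(g)\|_p$ for a polynomial $F$ \citep{pisier}.
\end{itemize}

Call a family of random variables $Y$ \emph{tame} if, for every $\nu\ge1$, there are $C_\nu,L_\nu$ such that $\|Y\|_{\nu D}\le C_\nu$ for all $D\ge1$ and $L\ge L_\nu$, uniformly over the family. Sums, products and positive powers of tame variables are tame. By Minkowski's inequality, so are weighted sums with bounded total weight. A maximum of $e^{CD}$ members of a tame family is tame, as one sees by bounding the maximum of the $\nu D$-th powers by their sum. By Gaussian concentration, $|v|/\sqrt D$ and $\gamma_l=1+\|G_l\|/\sqrt D$ are tame \citep[Section 4.4]{versh}. Only finitely many values of $\nu$ are needed in the end, which accounts for the condition $L\ge C$.

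\subsection{Forward propagation}

The first lemma uses the weak error decomposition of \citet{talay}. Its constants are uniform for $T$ in compact subsets of $(0,T_*)$.

\begin{lemma}\label{lem:fwd}
Fix $F\in C^4(\R^M)$ whose derivatives of orders $1$ to $4$ are bounded by a multiple of $1+|x|$. For $1\le p\le D$ and $n\le L$,
\[
\big\|\ind_{n\le\tau}\big(\mu_n(F)-\E F(\chi_{t_n})\big)\big\|_p\le C\delta_p,
\]
where $C$ may depend on $F$. Moreover, $\Pr(\Omega_0^c)\le e^{-cD}$ for $D,L\ge C$.
\end{lemma}

\begin{proof}
For $l\le n$ let $F_l(x)=\E F(x+\chi_{t_n}-\chi_{t_l})$. These functions obey derivative bounds of the same form, uniformly in $l$ and $n$. Let $\mathcal A_\Lambda=\frac a2\sum_{i,j}\Lambda_{ij}\partial_{ij}+b\sum_i\Lambda_{ii}\partial_i$. Expand $h\mapsto F_{l+1}(x+\phi(h))$ to third order at $0$. Its fourth derivatives are $O(1+|x|+|h|)$, and the odd Gaussian moments vanish. So for $l<n\wedge\tau$ and $x=x_{l,d}$,
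\[
\E_lF_{l+1}(x_{l+1,d})=F_{l+1}(x)+\Dt\,\mathcal A_{\widehat\Lambda_l}F_{l+1}(x)+O\big(\Dt^2(1+|x|)\big).
\]
By It\^o's formula applied twice, and since $t\mapsto\Lambda_t$ is Lipschitz, $F_l(x)$ has the same expansion with $\Lambda_{t_l}$ in place of $\widehat\Lambda_l$. Averaging over $d$ gives
\[
|\E_l\mu_{l+1}(F_{l+1})-\mu_l(F_l)|\le C\Dt\big(|\widehat\Lambda_l-\Lambda_{t_l}|+\Dt\big).
\]
The variables $\ind_{l<n\wedge\tau}D^{-1}(F_{l+1}(x_{l+1,d})-F_{l+1}(x_{l,d}))$ satisfy (G2) with $\alpha_{l,d}=C\ind_{l<\tau}(1+|x_{l,d}|)\sqrt{\Dt}/D$, $\beta=C\Dt/D$ and $w=C/D$. The rows of $X_0$ are i.i.d. copies of $\chi_0$, so (G1) gives $\|\mu_0(F_0)-\E F(\chi_{t_n})\|_p\le C\sqrt{p/D}$. With $e_l=\|\ind_{l\le\tau}(\widehat\Lambda_l-\Lambda_{t_l})\|_p$, telescoping yields
\begin{equation}\label{eq:tele}
\Big\|\max_{l\le n\wedge\tau}|\mu_l(F_l)-\E F(\chi_{t_n})|\Big\|_p\le C\delta_p+C\Dt\sum_{l<n}e_l .
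\end{equation}
The choices $F(x)=\psi(x_i)\psi(x_j)$ give $e_n\le C\delta_p+C\Dt\sum_{l<n}e_l$, hence $e_n\le C\delta_p$ by Gr\"onwall's lemma. So the right side of \eqref{eq:tele} is at most $C\delta_p$, which proves the first claim.

Now take $n=L$. For $F=x_i$ and for $F=|x|^2$, the quantity inside the absolute value in \eqref{eq:tele} is, respectively,
\[
\mu_l(x_i)-m_{t_l,i}\qquad\text{and}\qquad |X_l|^2/D-q_{t_l}+2\langle m_T-m_{t_l},\mu_l(x)-m_{t_l}\rangle .
\]
Hence $\max_{l\le\tau}\big||X_l|^2/D-q_{t_l}\big|$ has $L^p$ norm at most $C\delta_p$. This maximum exceeds $1$ outside $\Omega_0$. Markov's inequality with $p=cD$, for small $c$, gives the second claim.
\end{proof}

\subsection{Derivatives of the network}

\begin{lemma}\label{lem:gron}
Let $0\le k\le L$. Let $\xi_l\in\R^{D\times M}$, $A_l\in\R^{(n_fD+1)\times M}$ and $B_l>0$ be $\cF_l$-measurable, with $B_k\ge|\xi_k|$. Suppose that for $k\le l<\tau$,
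\[
\xi_{l+1}=\xi_l+\sqrt{\Dt}\,\phi'(H_l)\odot(G_lA_l)+f_l,\qquad \sqrt D|A_l|\le C(|\xi_l|+B_l),\qquad B_{l+1}\ge B_l+|f_l| .
\]
Then $\max_{k\le l\le\tau}|\xi_l|/B_l$, understood as $0$ if $k>\tau$, is tame, uniformly over all such data.
\end{lemma}

\begin{proof}
Let $V_l=1+(|\xi_l|/B_l-1)_+^2$. Fix $k\le l<\tau$. Write $\xi_l/B_l=\pi+z$, where $\pi$ is the nearest point of the unit ball, so that $V_l=1+|z|^2$. Put $\eta=\sqrt{\Dt}\,\phi'(H_l)\odot(G_lA_l)/B_l$. Then
\[
\frac{|\xi_{l+1}|}{B_{l+1}}\le\frac{B_l|\pi+z+\eta|+|f_l|}{B_l+|f_l|}\le1+|z+\eta| .
\]
Denoting rows by the subscript $d$, we obtain
\[
V_{l+1}\le1+|z+\eta|^2\le V_l\exp\Big(\sum_d\zeta_d\Big),\qquad \zeta_d=\frac{2\langle z_d,\eta_d\rangle+|\eta_d|^2}{V_l}.
\]
Given $\cF_l$, the rows $\eta_d$ are independent. As $|A_l|/B_l\le C\sqrt{V_l/D}$, we have $|\eta_d|\le C\sqrt{\Dt V_l/D}\,|g|$, with $g$ as in (G1). Replacing $\phi'(H_l)$ by $\phi'(H_l)-\phi'(0)$ does not change $\E_l\eta$, so $|\E_l\eta_d|\le C\Dt\sqrt{V_l/D}$. Therefore $\sum_d\E_l\zeta_d\le C\Dt$, and (G1) applies to $\zeta_d$ with $\sum_d\alpha_d^2\le C\Dt/D$ and $\beta=C\Dt/D$.

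Take $u=2\nu D$, which is admissible in (G1) for $L\ge L_\nu$. Then $\E_lV_{l+1}^u\le e^{C_\nu D\Dt}V_l^u$. Since $V_k=1$, the maximal inequality for supermartingales gives
\[
\Pr\Big(\max_{k\le l\le\tau}V_l^{\nu D}>x\Big)\le e^{C_\nu DT}x^{-2}.
\]
Integrating, $\E\max_lV_l^{\nu D}\le2e^{C_\nu DT/2}$. Finally, $|\xi_l|/B_l\le2V_l$.
\end{proof}

Let $\cL=\sum_j(\partial_{\theta_j}^2-\theta_j\partial_{\theta_j})$ be the Ornstein--Uhlenbeck operator on the parameter space, acting entrywise.

\begin{lemma}\label{lem:der}
The following variables are tame:
\[
Y=1+\max_{l\le\tau}\|\nabla X_l\|,\qquad \ind_\Omega\|\nabla^2X_L\|,\qquad \ind_\Omega|\cL X_L|/\sqrt D .
\]
\end{lemma}

\begin{proof}
\emph{Derivatives with respect to a layer.} Let $J_{k,l}$ and $Q_{k,l}$ be the first and second derivatives of the map $X_k\mapsto X_l$, evaluated at $X_k$. Fix unit vectors $e,e'\in\R^{D\times M}$. Lemma~\ref{lem:gron} applies to $\xi_l=J_{k,l}e$, with $A_l=U'(X_l)\xi_l$, $f_l=0$ and $B_l=1$. The unit sphere has a $1/4$-net with at most $9^{DM}$ points, and the norm of a linear or bilinear map is at most twice its maximum over this net. So $\max_{k\le l\le\tau}\|J_{k,l}\|$ is tame.

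Next, $\xi_l=Q_{k,l}[e,e']$ satisfies the recursion of Lemma~\ref{lem:gron} with
\begin{align*}
A_l&=U'(X_l)\xi_l+U''(X_l)[J_{k,l}e,J_{k,l}e'],\\
f_l&=\Dt\,\phi''(H_l)\odot\big(G_lU'(X_l)J_{k,l}e\big)\odot\big(G_lU'(X_l)J_{k,l}e'\big).
\end{align*}
Take $B_l=1+\max_{k\le j\le l}\|J_{k,j}\|^2+\sum_{k\le j<l}|f_j|$. As $|f_l|\le C\Dt\,\gamma_l^2\|J_{k,l}\|^2$, the variable $\ind_{k\le\tau}B_\tau$ is tame. The lemma and the net now show that
\[
W_k=\max_{k\le l\le\tau}\big(\|J_{k,l}\|+\|Q_{k,l}\|\big)
\]
is tame, uniformly in $k$.

\emph{Derivatives with respect to the parameters.} Let $\vartheta=(\vartheta_{-1},\dots,\vartheta_{L-1})$ be a unit direction for $(G_{-1},\dots,G_{L-1})$, and let $\partial_k$ be the derivative along $\vartheta_k$. Put $e_k=\partial_kX_{k+1}$, that is, $e_{-1}=\vartheta_{-1}\sZ$ and $e_k=\sqrt{\Dt}\,\phi'(H_k)\odot(\vartheta_kU_k)$ for $k\geq0$. With $\omega_{-1}=1$ and $\omega_k=\Dt$ for $k\geq0$, we have $|e_k|\le C\sqrt{\omega_k}|\vartheta_k|$ for $k<\tau$. The identity $\nabla X_l\,\vartheta=\sum_{k<l}J_{k+1,l}e_k$ and the Cauchy--Schwarz inequality give
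\[
Y\le1+C\Big(\sum_k\omega_kW_{k+1}^2\Big)^{1/2},
\]
which is tame. We also note that
\begin{equation}\label{eq:dH}
\|\nabla H_l\|\le C\sqrt{\Dt}\,\gamma_lY\qquad(l<\tau).
\end{equation}
Let $\widetilde\partial_k=\partial_k+2\sum_{j<k}\partial_j$, a derivative along a vector of norm at most $2$. The map $X_{k+1}\mapsto X_L$ involves only the $G_j$ with $j>k$. Hence
\[
\nabla^2X_L[\vartheta,\vartheta]=\sum_k\widetilde\partial_k\partial_kX_L=\sum_k\Big(Q_{k+1,L}[\widetilde\partial_kX_{k+1},e_k]+J_{k+1,L}\widetilde\partial_ke_k\Big).
\]
On $\Omega$ we have $|\widetilde\partial_kX_{k+1}|\le2Y$ and, by \eqref{eq:dH}, $|\widetilde\partial_ke_k|\le C\sqrt{\omega_k}|\vartheta_k|\gamma_kY$. By Cauchy--Schwarz and polarization, $\ind_\Omega\|\nabla^2X_L\|\le CY(\sum_k\omega_k\gamma_k^2W_{k+1}^2)^{1/2}$, which is tame.

\emph{The operator $\cL$.} For a scalar function $h$ of $\theta$, $\cL\phi(h)=\phi'(h)\cL h+\phi''(h)|\nabla h|^2$, and likewise for $\psi$. Since $U_l$ does not depend on $G_l$, we have $\cL H_l=\sqrt{\Dt}\,G_l(\cL U_l-U_l)$. So $\xi_l=\cL X_l/\sqrt D$ satisfies the recursion of Lemma~\ref{lem:gron} with
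\[
\xi_0=-X_0/\sqrt D,\qquad A_l=(\cL U_l-U_l)/\sqrt D,\qquad (f_l)_{di}=D^{-1/2}\phi''(H_{l,di})|\nabla H_{l,di}|^2 .
\]
For $l<\tau$ we have $\sqrt D|A_l|\le C(1+|\xi_l|+\|\nabla X_l\|^2)$ and, by \eqref{eq:dH}, $|f_l|\le C\Dt\,\gamma_l^2Y^2$. The lemma applies with $B_l=1+|\xi_0|+\max_{j\le l}\|\nabla X_j\|^2+\sum_{j<l}|f_j|$, and $B_\tau$ is tame.
\end{proof}

\subsection{The kernels at initialization}

Define $M\times M$ matrices by $\Gamma_{l,d}^{ij}=\langle\nabla X_{l,di},\nabla X_{l,dj}\rangle$ and $\bar\Gamma_l=D^{-1}\sum_d\Gamma_{l,d}$. They obey a forward recursion, so no independence between the forward and the backward pass is needed.

\begin{lemma}\label{lem:gram}
For $L\ge C$ and $1\le p\le D$, we have $\|\ind_\Omega(\bar\Gamma_L-\Theta_T)\|_p\le C\delta_p$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:der} there is a constant $R'$ with $\Pr(Y>R')\le e^{-D}$. Let $\tau'=\tau\wedge\min\{l:\|\nabla X_l\|>R'\}$. Fix $i,j$ and $l<\tau'$. Let $u_i$ be the $i$-th column of $U_l$ and let $\sQ=\nabla u_i(\nabla u_j)\tran$. Then $\|\nabla u_i\|\le C/\sqrt D$, $\|\sQ\|\le C/D$ and $|\sQ|\le C/\sqrt D$. Moreover, $\widehat\Lambda_l^{ij}+\trace\sQ$ is the $(i,j)$ entry of the bounded matrix
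\[
\kappa_l=\widehat\Lambda_l+\cS\Big(\frac1D\sum_d\big(\psi'(x_{l,d})\psi'(x_{l,d})\tran\big)\odot\Gamma_{l,d}\Big).
\]
Let $g_d$ be the $d$-th row of $G_l$ and let $h=h_{l,d}$. Differentiating \eqref{eq:net} gives
\begin{equation}\label{eq:gram}
\Gamma^{ij}_{l+1,d}-\Gamma^{ij}_{l,d}=a\Dt\,\kappa_l^{ij}+\zeta^1_{l,d}+\zeta^2_{l,d}+\zeta^3_{l,d},
\end{equation}
where
\begin{align*}
\zeta^1_{l,d}&=\sqrt{\Dt}\,\big(\phi'(h_i)\,g_d\tran\nabla u_i\,\nabla X_{l,dj}+\phi'(h_j)\,g_d\tran\nabla u_j\,\nabla X_{l,di}\big),\\
\zeta^2_{l,d}&=\Dt\,\phi'(h_i)\phi'(h_j)\,(g_d\tran\sQ g_d-\trace\sQ),\\
\zeta^3_{l,d}&=\Dt\,\kappa^{ij}_l\,\big(\phi'(h_i)\phi'(h_j)-a\big).
\end{align*}
Set these variables to zero for $l\ge\tau'$. We claim that
\begin{equation}\label{eq:noise}
\Big\|\frac1D\sum_d\Big|\sum_{l<n}\zeta^k_{l,d}\Big|\Big\|_p\le C\delta_p\qquad(k=1,2,3,\ n\le L).
\end{equation}
For $k=1$, we have $|\E_l\zeta^1_{l,d}|\le C\Dt/\sqrt D$, as in Lemma~\ref{lem:gron}, and (G2) applies for each single $d$ with $w=C/D$ and $\beta=0$. For $k=2$, (G3) gives $\|\zeta^2_{l,d}\|_p\le C\Dt\sqrt{p/D}$. For $k=3$, a Taylor expansion gives $|\E_l\zeta^3_{l,d}|\le C\Dt^2$, and the centered part equals
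\[
\max_{\epsilon\in\{-1,1\}^D}\ \frac1D\sum_{l<n}\sum_d\epsilon_d\,(\zeta^3_{l,d}-\E_l\zeta^3_{l,d}).
\]
For fixed $\epsilon$, (G2) with $w=C\Dt^2/D$ and $\beta=0$ bounds the $L^D$ norm by $C\Dt$. The maximum over the $2^D$ choices of $\epsilon$ at most doubles this bound. This proves \eqref{eq:noise}.

Let $E_l=\ind_{l\le\tau'}D^{-1}\sum_d|\Gamma_{l,d}-\Theta_{t_l}|$. For $l<\tau'$,
\[
|a\kappa_l-\dot\Theta_{t_l}|\le C\big(E_l+|\widehat\Lambda_l-\Lambda_{t_l}|+|\mu_l(\psi'{\psi'}\tran)-\Psi_{t_l}|\big).
\]
Moreover $\Gamma_{0,d}=\Theta_0$, and $\dot\Theta$ is Lipschitz. Summing \eqref{eq:gram} and using \eqref{eq:noise} and Lemma~\ref{lem:fwd}, we get $\|E_n\|_p\le C\delta_p+C\Dt\sum_{l<n}\|E_l\|_p$. Thus $\|E_L\|_p\le C\delta_p$. On $\Omega\cap\{Y\le R'\}$ we have $\tau'=L$. The rest of $\Omega$ contributes at most $C\|Y^2\ind_{Y>R'}\|_p\le Ce^{-D/(2p)}\le C\sqrt{p/D}$.
\end{proof}

Let $\cH_{ijk}=\nabla^2\widehat y_i[\nabla\widehat y_j,\nabla\widehat y_k]$. Up to symmetrization, this is the third kernel in the hierarchy of \citet{huangyau}.

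\begin{lemma}\label{lem:all}
For $L\ge C$ and $1\le p\le D$:
\begin{itemize}
\item[i)] $\|\ind_\Omega(K-K^\infty)\|_p+\|\ind_\Omega(\cK-\cK^\infty)\|_p\le C\delta_p$;
\item[ii)] $\|\ind_\Omega\widehat y\|_p+\|\ind_\Omega\cL\widehat y\|_p\le C\sqrt p$;
\item[iii)] $\big\|\ind_\Omega Y\|\nabla\widehat y\|\big\|_p\le C$;
\item[iv)] $\|\ind_\Omega\cH\|_p\le C\sqrt{p/D}$.
\end{itemize}
\end{lemma}

\begin{proof}
We integrate first over $v$, and then use Lemma~\ref{lem:der}.

i) The bound on $K$ is Lemma~\ref{lem:fwd} with $F=x_ix_j$. Next, $\cK=K+\sP V\sP\tran$, where $V_{ij}=D^{-1}v\tran\nabla X_{L,\bullet i}(\nabla X_{L,\bullet j})\tran v$ and $X_{L,\bullet i}$ is the $i$-th column of $X_L$. On $\Omega$, the matrix of this quadratic form has trace $\bar\Gamma_L^{ij}$, operator norm at most $Y^2/D$, and Euclidean norm at most $Y^2/\sqrt D$. Apply (G3) and Lemma~\ref{lem:gram}.

ii) Both $\widehat y$ and $\cL\widehat y=D^{-1/2}\sP(\cL X_L-X_L)\tran v$ are centered Gaussian given $\cF_L$, with tame variances on $\Omega$.

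iii) Let $\bar v=v/\sqrt D$ and let $o_i$ be the $i$-th column of $X_L\sP\tran$, so that $\widehat y_i=\langle\bar v,o_i\rangle$. The gradient of $\widehat y_i$ has the two components $(\nabla o_i)\tran\bar v$ and $o_i/\sqrt D$, whose norms are tame on $\Omega$.

iv) With the same notation,
\[
\cH_{ijk}=\big\langle\bar v,\nabla^2o_i[(\nabla o_j)\tran\bar v,(\nabla o_k)\tran\bar v]\big\rangle+\frac1D\big\langle o_j,\nabla o_i(\nabla o_k)\tran\bar v\big\rangle+\frac1D\big\langle o_k,\nabla o_i(\nabla o_j)\tran\bar v\big\rangle .
\]
This is an odd polynomial in $v$, so its mean given $\cF_L$ is zero. On $\Omega$, its gradient in $v$ has norm at most $CD^{-1/2}Y^2(1+\|\nabla^2X_L\|)(1+|\bar v|^2)$. Apply (G4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
The inequality follows from Lemma~\ref{lem:all}~i) with $p=\rho^2$, Markov's inequality, and the bound on $\Pr(\Omega_0^c)$. Given $\cF_L$, the output has law $\mathcal N_N(0,K)$, which gives its limit. By Lemma~\ref{lem:fwd}, $\mu_L(F)\to\E F(\chi_T)$ in probability for $F(x)=e^{\mathrm i\langle\omega,x\rangle}$. For such functions $F_1,\dots,F_k$, exchangeability of the rows gives $\E\prod_{d\le k}F_d(x_{L,d})=\E\prod_{d\le k}\mu_L(F_d)+O(1/D)$. So the joint characteristic function of $k$ rows has the stated limit.
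\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $\cK^\infty=(2+T)e^T$ and $\E|X_l|^2/D=(1+\Dt)^l$. The algebraic identity \eqref{eq:gram} also holds without stopping, and its last three terms are now centered. Hence $\E\bar\Gamma_{l+1}=(1+\Dt)\E\bar\Gamma_l+\Dt(1+\Dt)^l$, and
\[
\E\cK=2(1+\Dt)^L+T(1+\Dt)^{L-1}\le\cK^\infty-c/L .
\]
Let $W=\ind_\Omega|\cK-\cK^\infty|$. As $\cK\ge0$, we get $\E W\ge\cK^\infty\Pr(\Omega)-\E\cK\ge c/L-Ce^{-cD}$. Given $\cF_L$, the variance of $\cK$ is $2|\nabla X_L(\nabla X_L)\tran|^2/D^2\ge2\bar\Gamma_L^2/D$. Lemma~\ref{lem:gram} therefore gives $\|W\|_2\ge c/\sqrt D$ for large $D$ and $L$. Together these bounds give $\|W\|_2\ge c\delta_1$. Since $\|W\|_4\le C\delta_1$, the Paley--Zygmund inequality for $W^2$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expl}]
As $q_t\to\infty$, there is $i$ with $\int_0^{T_*}\Lambda_{t,ii}dt=\infty$. Since $a>0$, it follows that $\Sigma_{t,ii}\to\infty$. Fix $\omega>0$, and then $0<t<T_*$ with $e^{-\omega^2\Sigma_{t,ii}/2}<1/8$. Let $k=\lfloor t/\Dt\rfloor$ and $\varphi_l=D^{-1}\sum_de^{\mathrm i\omega X_{l,di}}$. Lemma~\ref{lem:fwd}, applied to the first $k$ layers, shows that $\Pr(|\varphi_k|\le1/8)\to1$.

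For complex $z$ let $\mathcal B(z)=\frac1{2\pi}\int_0^{2\pi}\exp\big(\frac D{16}\mathrm{Re}(e^{\mathrm iu}z)\big)du$. This function depends only on $|z|$, and
\[
\tfrac13e^{D|z|/32}\le\mathcal B(z)\le e^{D|z|/16}.
\]
Let $\alpha=\E_le^{\mathrm i\omega\phi(H_{l,di})}$, which does not depend on $d$. Given $\cF_l$, the variable $D\,\mathrm{Re}(e^{\mathrm iu}(\varphi_{l+1}-\alpha\varphi_l))$ is a sum of $D$ independent centered terms. Each is bounded by $2$ and has variance at most $1-|\alpha|^2\le2(1-|\alpha|)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then Jensen's inequality, we obtain
\[
\E_l\mathcal B(\varphi_{l+1})\le\mathcal B(\alpha\varphi_l)\,e^{(1-|\alpha|)D/128}\le\mathcal B(\varphi_l)^{|\alpha|}\big(e^{D/128}\big)^{1-|\alpha|}\le\mathcal B(\varphi_l)+e^{D/128}.
\]
On $\{|\varphi_k|\le1/8\}$ we thus have $\E_k\mathcal B(\varphi_L)\le(L+1)e^{D/128}$, and so
\[
\Pr\big(|\varphi_L|\ge1/2\,\big|\,\cF_k\big)\le3(L+1)e^{-D/128}\to0 .
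\]
But $|\varphi_L|\ge1-\omega^2|X_L|^2/(2D)$. Hence $\Pr(|X_L|^2/D>\omega^{-2})\to1$, and $\omega$ was arbitrary.
\end{proof}

\subsection{Training}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Put $r_s=\Pi\tran(\Pi\widehat y(\theta_s)-y)$ and $E(\theta)=|\cK(\theta)-\cK^\infty|$. Along the flow,
\begin{equation}\label{eq:dyn}
\dot\theta_s=-(\nabla\widehat y)\tran r_s,\qquad \frac{d\widehat y}{ds}=-\cK r_s,\qquad \frac{d\cK_{ij}}{ds}=-\sum_k(\cH_{ijk}+\cH_{jik})r_{s,k}.
\end{equation}

\emph{Change of measure.} The map $\theta_0\mapsto\theta_s$ is injective and $C^1$. By Liouville's formula its Jacobian determinant is $\exp(-\int_0^s\trace\nabla^2\cR(\theta_u)du)$. Also $\frac d{ds}(-|\theta_s|^2/2)=\langle\theta_s,\nabla\cR(\theta_s)\rangle$. A change of variables in the Gaussian integral thus gives, for measurable $F\ge0$,
\begin{equation}\label{eq:liou}
\E\Big[F(\theta_s)\exp\Big(-\int_0^s\cL\cR(\theta_u)du\Big)\Big]\le\E F(\theta_0),\qquad\text{where}\quad \cL\cR=\trace(\Pi\cK\Pi\tran)+\langle r,\cL\widehat y\rangle .
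\end{equation}

\emph{Choice of constants.} Let $\lambda'=\lambda/2$ in case i) and $\lambda'=1$ in case ii), and put $\kappa=\trace\cK^\infty+N\lambda'$. Let $p_0=\max\{1,4\kappa/\lambda\}$ in case i) and $p_0=1$ in case ii). Set
\[
p=A\bar\rho^2,\qquad \eta=e^6C_0\delta_p,
\]
where $C_0\ge1$ is a valid constant in Lemma~\ref{lem:all}~i), and $A\ge\max\{p_0,\kappa\}$ is fixed below. Once $A$ is fixed, we take $c$ small and $L$ large, so that $2p\le D$ and $2\eta<\lambda'$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\big(\theta_0\in\Omega,\ E(\theta_0)>\eta\big)\le e^{-6p}.
\end{equation}
By \eqref{eq:tail}, Lemma~\ref{lem:fwd} and Lemma~\ref{lem:all}~ii), there is $C_1$, independent of $A$, such that
\[
\mathcal E=\{\theta_0\in\Omega_0,\ |r_0|\le C_1\rho,\ E(\theta_0)\le\eta\}
\]
has probability at least $1-3e^{-\rho^2}$.

\emph{The stopped flow.} Outside $\mathcal E$ put $\bar s=0$. On $\mathcal E$ let $\bar s$ be the minimum of $s_*$ and of the first time at which one of the following open conditions fails:
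\begin{equation}\label{eq:cond}
\int_0^s|r_u|\,|\cL\widehat y(\theta_u)|\,du<p,\qquad \theta_s\in\Omega,\qquad E(\theta_s)<\lambda'.
\end{equation}
For $s<\bar s$ we have $\Pi\cK\Pi\tran\succeq(\lambda/2)\mathrm I$. Hence
\begin{equation}\label{eq:res}
|r_s|\le C_1\rho\,e^{-\lambda s/2},\qquad \int_0^s\cL\cR(\theta_u)du\le p+\kappa s .
\end{equation}
Applying \eqref{eq:liou} to $\ind_\Omega F^k$ gives $\|\ind_{s<\bar s}F(\theta_s)\|_k\le e^{(p+\kappa s)/k}\|\ind_\Omega F\|_k$, where the last norm is taken at initialization. Define $\cI(F)=\int_0^{\bar s}|r_s|F(\theta_s)ds$, and let $k\ge p_0$. In case i) we have $\kappa/k\le\lambda/4$, and in case ii) we have $\kappa s_*\le p$. In both cases Minkowski's inequality gives
\begin{equation}\label{eq:transfer}
\|\cI(F)\|_k\le C\bar\rho\,e^{2p/k}\,\|\ind_\Omega F\|_k\qquad(k\ge p_0),
\end{equation}
with $C$ independent of $A$.

\emph{The flow is not stopped early.} We apply \eqref{eq:transfer} once for each condition in \eqref{eq:cond}.

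First take $F=|\cL\widehat y|$ and $k=p$. By Lemma~\ref{lem:all}~ii), $\|\cI(F)\|_p\le C\bar\rho\sqrt p=Cp/\sqrt A$. We now fix $A$ so that this is at most $p/e$. Then $\cI(F)<p$ outside an event of probability $e^{-p}$.

Next take $F=Y\|\nabla\widehat y\|$ and $k=p$. By \eqref{eq:dyn}, $\max_l|X_l(\theta_s)-X_l(\theta_0)|\le\cI(F)$ up to time $\bar s$. By Lemma~\ref{lem:all}~iii), $\cI(F)\le C\bar\rho$ outside an event of probability $e^{-p}$. This is less than $R\sqrt D/2$ for small $c$. As $\theta_0\in\Omega_0$ on $\mathcal E$, the flow then lies in $\Omega$ at all finite times $s\le\bar s$.

Finally take $F=|\cH|\ind_{E>\eta}$ and $k=p_0$. By \eqref{eq:dyn}, the locally Lipschitz function $s\mapsto(E(\theta_s)-\eta)_+$ has derivative at most $2|r_s|F(\theta_s)$ almost everywhere. So on $\mathcal E$ we have $E(\theta_s)\le\eta+2\cI(F)$ up to time $\bar s$. H\"older's inequality, Lemma~\ref{lem:all}~iv) and \eqref{eq:tail} give $\|\ind_\Omega F\|_{p_0}\le CD^{-1/2}e^{-3p/p_0}$. As $\eta\ge\bar\rho/\sqrt D$, we get $\|\cI(F)\|_{p_0}\le C\eta e^{-p/p_0}$. Hence $2\cI(F)\le\eta$ outside an event of probability $Ce^{-p/p_0}\le Ce^{-\rho^2}$.

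On $\mathcal E$, and outside these three events, all conditions in \eqref{eq:cond} hold at every finite $s\le\bar s$. Therefore $\bar s=s_*$, and $E(\theta_s)\le2\eta$ throughout. This is the bound on the kernel, and \eqref{eq:res} gives the bound on the loss.

\emph{Predictions.} By variation of constants,
\[
\widehat y(\theta_s)-f_s=-\int_0^se^{-(s-u)\cK^\infty\Pi\tran\Pi}\big(\cK(\theta_u)-\cK^\infty\big)r_u\,du .
\]
Formula \eqref{eq:f} with $y=0$ shows that the matrix exponential is bounded uniformly in $s-u\ge0$. Since $\int_0^{s_*}|r_u|du\le C\bar\rho$, the right side has norm at most $C\bar\rho\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Apply Theorem~\ref{thm:train} with a fixed $\rho$, and with $s_*=s$ if $\lambda=0$. The bound on $|\widehat y(\theta_s)-f_s|$ tends to zero. As $\rho$ can be arbitrarily large, this difference tends to zero in probability. We conclude by \eqref{eq:f} and Theorem~\ref{thm:init}.
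\end{proof}

\subsection{Range of the limiting kernels}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Let $\psi$ be the identity. Then $\Lambda_t=\sigma_b^211\tran+\sigma_w^2(\Sigma_t+m_tm_t\tran)$, and
\begin{align*}
\Sigma_t&=e^{a\sigma_w^2t}\sZ\tran\sZ+a\int_0^te^{a\sigma_w^2(t-s)}\big(\sigma_b^211\tran+\sigma_w^2m_sm_s\tran\big)ds,\\
\Theta_t&=e^{a\sigma_w^2t}\sZ\tran\sZ+a\int_0^te^{a\sigma_w^2(t-s)}\Lambda_s\,ds .
\end{align*}
All terms are positive semi-definite. So the null space of either kernel consists of the $\xi\in\R^N$ with $\sZ\xi=0$, $1\tran\xi=0$ and $m_t\tran\xi=0$ for all $t\le T$. If $b=0$ then $m_t=0$, and i) follows by taking orthogonal complements.

If $b\ne0$ then $m_{t,i}=bu_i(t)$, where $u_i(t)=\int_0^t\Lambda_{s,ii}ds$ solves
\[
\dot u_i=\sigma_b^2+\sigma_w^2\big(\sigma_Z^2|z^{(i)}|^2+au_i+b^2u_i^2\big),\qquad u_i(0)=0 .
\]
Separation of variables gives the formula for $T_*$. It also shows that $u_i$ is analytic up to a finite blow-up time, which is strictly decreasing in $|z^{(i)}|$. Solutions for distinct norms are linearly independent on $[0,T]$. Indeed, a nontrivial relation would extend analytically up to the earliest blow-up time among its terms, where exactly one term diverges. So $m_t\tran\xi$ vanishes on $[0,T]$ if and only if $\xi$ sums to zero over each group of inputs of equal norm. This proves ii).

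For iii) we use finite differences, as \citet{carvalho} do for feedforward networks. Let $0<t\le T$ and $\xi\tran\Lambda_t\xi=0$. Then $\sum_i\xi_i\psi(x_i)=0$ for all $x$ in the support of $\chi_t$. Choose $w$ such that the numbers $\alpha_i=\langle w,z^{(i)}\rangle$ are distinct. Since $\Sigma_t\succeq\sZ\tran\sZ+a\sigma_b^2t11\tran$, the range of $\Sigma_t$ contains $(\alpha_i)_i$ and $1$. Thus
\[
\sum_i\xi_i\psi(m_{t,i}+s\alpha_i+u)=0\qquad\text{for all }s,u\in\R .
\]
The difference along the shift $(s,u)\mapsto(s+h,u-h\alpha_j)$ removes the $j$-th term, and acts on the $i$-th term as a difference with step $h(\alpha_i-\alpha_j)$. Suppose $\xi_i\ne0$. Removing all other terms shows that every difference of $\psi$ of order $N-1$ vanishes. Then $\psi^{(N-1)}=0$ in the sense of distributions, so $\psi$ is a polynomial. As $\psi'$ is bounded, $\psi$ is affine, a contradiction. Hence $\Lambda_t\succ0$, and so $K^\infty\succ0$. Finally, $\Theta_T\succeq0$ by Lemma~\ref{lem:gram}, which gives $\cK^\infty\succeq K^\infty\succ0$.
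\end{proof}

\end{document}
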